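# Understanding Comparison-Based Nearest Neighbor Search as Geometry-Aware Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparison-based learning, the only access to data is through questions of the form "is $x$ closer to $y$ or to $z$?" Known guarantees for nearest neighbor search in this model require the data to be evenly spread. With numerical distances, low doubling dimension is enough. We determine what doubling dimension alone gives in the comparison model. We adapt a recent analysis of Private Evolution, in which variations contract toward their targets and a geometry-aware selection step keeps every region represented. This yields a deterministic algorithm that computes the exact nearest neighbor graph from a near-linear number of comparisons. We also answer approximate queries with $O(\log n)$ comparisons. The constants are doubly exponential in the doubling dimension, and we prove that they must be. In particular, there are Euclidean datasets of doubling dimension $\log_2\log_2 n+1$ on which any approximation of the nearest neighbor graph needs $\Omega(n^2)$ comparisons.

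## 1 Introduction

Similarity is often easier to compare than to measure. An annotator can say which of two images looks more like a third, but cannot supply a meaningful distance. Such an answer is called a *triplet comparison*. Nearest neighbors are determined by triplets, and they are the input to many methods for classification and clustering. It is therefore natural to ask how many triplets are needed to find them.

With numerical distances, the relevant parameter is the doubling dimension $k$. After $2^{O(k)}n\log n$ preprocessing, a $(1+\varepsilon)$-approximate query takes time $2^{O(k)}\log n+\varepsilon^{-O(k)}$ [HM06]. These methods compare distances with thresholds and multiply them by constants. A triplet oracle permits neither operation.

Guarantees for triplets instead assume a bounded expansion rate or a bounded disorder constant [GLS08, LZ09, TDDM11, HN15, HGL17]. Both fail on very simple clustered data. For $n-2$ points in $[0,1/n]$ together with the points $1$ and $1.9$, both parameters are $\Omega(n)$. Haghiri, Ghoshdastidar and von Luxburg [HGL17] contrast their assumption with the doubling conditions used elsewhere, and ask whether the assumptions in this area can be substantially weakened.

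We answer this question using an idea from the analysis of Private Evolution (PE) by McMillan, Talwar and Zhou [MTZ26]. PE also sees its data only through votes for nearest candidates. Their analysis has two parts. Under a reachability condition, variations of the current candidates move closer to every target by a multiplicative factor. The candidates must then be thinned out using their geometry, since ranking or subsampling can discard a whole cluster.

In our setting there is no generative model to supply variations, so we use search graphs built on the two halves of the data. There are also no distances to guide selection, so we design a selection rule that uses votes alone. Below, $\Lambda=2^{\Theta(k)}$ is the packing constant of the data, and $\ell$ is the number of distance scales seen from a point, which is at most logarithmic in the aspect ratio.

**Theorem 1.1 (Informal; see Theorems 3.3 and 3.4).** *The exact nearest neighbor graph can be computed deterministically from $2^{O(\Lambda)}\ell^3\,n\log n$ triplets. After near-linear preprocessing, any $(1+\varepsilon)$-approximate query takes $\varepsilon^{-O(\Lambda)}\ell^2$ triplets. For fixed $\Lambda$, $\varepsilon$ and $\eta>0$, preprocessing with $\tilde O(n^{1+\eta})$ triplets gives queries with $O(\log n)$ triplets, whatever the aspect ratio.*

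Here $\Lambda$ appears in the exponent, where numerical algorithms have $k$. This loss is inherent.

**Theorem 1.2 (Informal; see Theorem 4.1).** *For any approximation factor, computing an approximate nearest neighbor graph requires $\Omega(n\cdot\min\{n,2^{\Lambda/2}\})$ triplets. A $(1+\varepsilon)$-approximate query can require $\varepsilon^{-\Omega(\Lambda)}$ triplets after unlimited preprocessing. Both bounds hold for randomized algorithms on Euclidean data.*

Our contributions are as follows.

- We give what are, to our knowledge, the first near-linear triplet algorithms for nearest neighbors that assume no density regularity beyond low doubling dimension.
- We show that the cost of the dimension is $2^{2^{\Theta(k)}}$, which separates triplets from numerical distances.
- For random queries with failure probability $\beta$, we reduce this cost to $\mathrm{poly}(2^k,1/\beta)$ and show that polynomial dependence on $1/\beta$ is needed (Section 5).

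## 2 Preliminaries

Appendix A discusses related work and the origins of our tools. Full proofs are in Appendices B–E.

### 2.1 Triplet Framework

The dataset $D$ consists of $n\ge2$ points of a metric space $(\Omega,\rho)$. A comparison $(x;y,z)$ reveals whether $\rho(x,y)\le\rho(x,z)$. Balls $B(x,r)$ are closed, and $\rho(x,A)=\min_{a\in A}\rho(x,a)$. A point $y\in D$ is a *$C$-approximate nearest neighbor* of a query $q\in\Omega$ if $\rho(q,y)\le C\rho(q,D)$. In the nearest neighbor graph a point is not its own neighbor, and ties are broken by index.

**Assumption 1 (Low Doubling Dimension).** For an integer $\Lambda\ge 2$, no ball $B(x,r)$ with $x\in D$ contains more than $\Lambda$ points of $D$ whose pairwise distances all exceed $r/2$.

Doubling dimension $k$ implies this with $\Lambda\le4^k$. Conversely, taking maximal separated sets shows that for $x\in Y\subseteq D$,

$$B(x,r)\cap Y\ \text{ is covered by }\Lambda^j\text{ balls of radius }2^{-j}r\text{ centered in }Y.\tag{1}$$

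So $D$ has doubling dimension at most $\log_2\Lambda$.

**Assumption 2 (Few Scales).** For each $x\in D$, the distances from $x$ to the other points of $D$ meet at most $\ell$ of the intervals $(2^{i-1},2^i]$, $i\in\mathbb Z$.

We call these intervals *scales*. If $D$ has aspect ratio $\Delta$, then $\ell\le\log_2\Delta+2$. Some such parameter is needed for exact answers: with unboundedly many scales, the exact graph takes $\Omega(n^2)$ numerical distance queries even for constant $\Lambda$ [HM06].

Both assumptions pass to subsets. Our algorithms are given $\Lambda$ and $\ell$. Outside Section 5, we assume nothing about the query.

## 3 Candidate-Selection via Comparisons

We store a list $N(x)$ of data points at each $x$. Write $N[x]=N(x)\cup\{x\}$ and $N^2[x]=\bigcup_{y\in N[x]}N[y]$. We regard $N(x)$ as the variations of $x$, and require that some variation approach each target.

**Definition 3.1 (Reachable).** Lists $N(x)\subseteq A$, $x\in A$, are *$\theta$-reachable on $A$* if $\rho(z,N[x])\le\theta\rho(x,z)$ for all $x,z\in A$.

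This is the shortcut reachability of Indyk and Xu [IX23]. It plays the role that the reachability assumption on the generator plays in [MTZ26].

**Example 3.2 (Ranking & Subsampling Failure).** Take $n-1$ points in a tight cluster and one distant point $z$. Reachability forces $z$ into the list of every cluster point. Keeping the $m<n-1$ nearest candidates always drops $z$. Keeping $m\ll n$ random candidates almost always drops it.

**Selection.** With distances, one would drop a candidate $z$ whenever a retained candidate lies within $\theta\rho(x,z)$ of it. Triplets cannot test this condition. We use the following operations instead.

A *cell* is a set $C\subseteq D$ with a center $p\in C$. Its *radius* is $\max_{z\in C}\rho(p,z)$. To *split* a cell with at least two points, find a point $p'\in C$ farthest from $p$ and let every point vote between the two. The points strictly closer to $p'$ form a new cell with center $p'$, and the rest keep the center $p$. This takes at most $2|C|$ comparisons. Splitting a singleton does nothing.

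The procedure $\mathrm{Refine}(C,j)$ starts from the cell $C$ and splits all current cells for $j\Lambda$ rounds.

> **Algorithm 1: $\mathrm{Select}(x,V)$, with parameter $\theta$**
>
> 1. Set $j=\lceil\log_2(4/\theta)\rceil$ and $S=\varnothing$. Form the cell $V\cup\{x\}$ with center $x$.
> 2. While the cell centered at $x$ is not a singleton: split it, run $\mathrm{Refine}(C',j)$ on the new cell $C'$, and add the resulting centers to $S$.
> 3. Return $S$.

**Evolution.** A *greedy step* toward $q$ replaces the current point $y$ by a point of $N[y]$ nearest to $q$.

> **Algorithm 2: $\mathrm{Evolve}(D)$, with parameter $\theta$**
>
> 1. If $|D|=1$, return the empty list.
> 2. Divide $D$ arbitrarily into halves $A,B$. Compute $N_A=\mathrm{Evolve}(A)$ and $N_B=\mathrm{Evolve}(B)$.
> 3. For each $x\in A$, and symmetrically for each $x\in B$:
>    - take $\ell$ greedy steps toward $x$ in $N_B$ from any start, ending at $y$;
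>    - (variation) set $V=(N_A^2[x]\cup N_B^2[y])\setminus\{x\}$;
>    - (selection) set $N(x)=\mathrm{Select}(x,V)$.
> 4. Return $N$.

### 3.1 Main Theorem

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold and $0<\theta\le1/8$. Algorithm 2 is deterministic, uses $\theta^{-O(\Lambda)}\ell^3\,n\log n$ comparisons, and outputs $\theta$-reachable lists of size $\theta^{-O(\Lambda)}\ell$. Moreover:*

*(a) For every $q\in\Omega$, taking $\ell+1$ greedy steps from any start gives a $(1+3\theta)$-approximate nearest neighbor. This uses $\theta^{-O(\Lambda)}\ell^2$ comparisons.*

*(b) For every $1\le K<n$, the exact $K$-nearest neighbor graph of $D$ can be computed deterministically with $2^{O(\Lambda)}K\ell^3\,n\log n$ comparisons.*

For approximate queries, Assumption 2 can be dropped.

**Theorem 3.4.** *Suppose Assumption 1 holds. Let $\varepsilon,\eta\in(0,1]$ and $L=(\Lambda/(\varepsilon\eta))^{O(\Lambda)}$. With $L\,n^{1+\eta}\log n$ expected comparisons, one can build a structure that returns a $(1+\varepsilon)$-approximate nearest neighbor of every $q\in\Omega$ using at most $L\log n$ comparisons.*

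For fixed $\Lambda$ and $\varepsilon$, constant $\eta$ gives $O(\log n)$ comparisons per query. This is optimal, since there are $n$ possible answers. Taking $\eta=1/\log_2n$ gives $n\,\mathrm{polylog}\,n$ preprocessing and $\mathrm{polylog}\,n$ queries. We do not obtain $O(n\log n)$ preprocessing and $O(\log n)$ queries simultaneously.

### 3.2 Proof Outline

The algorithm never learns the radius of a cell. Nevertheless, $\Lambda$ successive splits must halve it, because otherwise the successive farthest points would violate Assumption 1. Each cell split off from $x$ also lies at essentially one distance from $x$. Hence Algorithm 1 represents every candidate $v$ to within $\frac\theta2\rho(x,v)$, however few points lie near $v$.

The selection error could accumulate over the $\log n$ levels of recursion. The variation step prevents this. Two variations contract by $\theta^2$, and entering the other half costs a factor of $3$. The relative error after selection is therefore at most

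$$\underbrace{3\theta^2}_{\text{variation}}+\underbrace{\tfrac\theta2(1+3\theta^2)}_{\text{selection}}\le\theta .$$

Exact neighbors come from reading the lists backwards: if $z$ is the nearest neighbor of $x$, then reachability forces $x\in N(z)$.

For Theorem 3.4, the same splitting procedure gives a triplet test for whether a query is far from a set relative to that set's diameter. This test replaces the distance thresholds in a separator tree.

## 4 Low Doubling Dimension & Hidden Neighbors

$\mathrm{Refine}$ splits every cell because it cannot tell which cells are still large. The next theorem shows that no algorithm avoids this cost.

**Theorem 4.1.** *Fix an integer $h\ge3$, a real $C\ge1$, and a power of two $N\ge2^h$. There is a family of $N$-point Euclidean sets $X$, with $\Lambda\le2h$ and $\ell\le\log_2N+1$, on which (a) and (b) hold for every randomized algorithm.*

*(a) Finding a $C$-approximate nearest neighbor of every point of $X$, with probability $2/3$, requires $\Omega(2^hN)$ comparisons.*

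*(b) Let $q\in X$ and $D=X\setminus\{q\}$. Allow unlimited preprocessing of $D$, followed by at most $2^h/16$ comparisons. The probability of not returning a $C$-approximate nearest neighbor is at least $1/2$ for some $X$ and $q$. For some $X$, it is at least $2^{-h}$ when $q$ is uniform in $X$.*

*(c) Let $j\ge1$ be an integer and $\varepsilon=2^{-j-2}$. There are Euclidean datasets with $n=2^{hj}$, $\Lambda\le h+1$ and $\ell\le\log_2n$ on which a $(1+\varepsilon)$-approximate query with success probability $2/3$ requires $\Omega(n)=\Omega((4\varepsilon)^{-h})$ comparisons, after unlimited preprocessing.*

Taking $N=2^h$ in (a) gives an $\Omega(N^2)$ bound at doubling dimension at most $\log_2\log_2N+1$. With numerical distances, the same sets admit a $2$-approximation in $N\,\mathrm{polylog}\,N$ time [HM06]. It also follows that any triplet bound of the form $f(k)\,n\,\mathrm{poly}(\ell,\log n)$ must have $f(k)=2^{\Omega(2^k)}$.

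**Analysis.** The points are the leaves of a binary tree. Triplets reveal the tree but not the diameters of its subtrees. We keep the diameter almost constant along two hidden paths, which raises $\Lambda$ only to $2h$. The two leaves at the ends of these paths are then isolated from all other points. We can move them arbitrarily close together without changing any other distance.

## 5 Ranking Selection for Random Queries

The hard queries in Theorem 4.1 form a $2^{1-h}$ fraction of the points. If a small fraction of queries may be answered incorrectly, selection by ranking suffices.

**Setting.** A set $X$ of $n+1$ points satisfies Assumptions 1 and 2. The query $q$ is uniform in $X$, and $D=X\setminus\{q\}$. By conditioning on $X$, this covers data and queries drawn i.i.d. from an atomless distribution.

**Theorem 5.1.** *Let $\beta\in(0,1)$, $T=\lceil\log_2n\rceil$ and $M=\lceil2\Lambda^3\ell T/\beta\rceil$. After $O(nM^2T)$ comparisons of preprocessing, the exact nearest neighbor of $q$ can be found with probability at least $1-\beta$ using $O(M^2T)$ comparisons.*

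Theorem 4.1(b) gives a lower bound of $\Omega(\min\{1/\beta,2^{\Lambda/2},n\})$ per query. Thus, up to $\mathrm{poly}(\Lambda,\ell,\log n)$ factors, the cost of a constant-factor approximate random query is polynomially related to $\min\{1/\beta,2^\Lambda,n\}$.

## A Related Works

**Comparison-Based Search.** The guarantees of [GLS08, LZ09, TDDM11] use the disorder constant, an approximate triangle inequality for ranks. It is incomparable with doubling dimension. Those of [HN15, HGL17] use an expansion rate $c$, which bounds the growth in the number of points when a ball's radius is doubled. The doubling constant of [KIM12] is the analogous condition on a measure.

Bounded expansion is known to imply bounded doubling dimension. It also gives $\ell=O(c^2\log n)$, because a point at distance $R$ from $x$ forces $B(x,4R/3)$ to hold at least $1+c^{-2}$ times as many points as $B(x,R/3)$. So our assumptions are strictly weaker than bounded expansion, although our constants are larger.

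NN-Descent [DCL11] is a heuristic that uses neighbors of neighbors as candidates, as our variation step does. It is studied in the triplet model in [BD19].

**Stronger Oracles.** Search in doubling metrics with numerical distances is treated in [Cla99, KL05, HM06], and search graphs in [IX23, LT25, GHSV26]. Doubling metrics have also been studied with quadruplet comparisons, which compare two arbitrary distances [REGS26]. Triplets cannot simulate these, and our lower bound exploits that.

**Techniques.** The scheme of contracting variations followed by geometry-aware selection comes from [MTZ26], whose selection rule uses numerical distances. We also use the following earlier ideas.

- Our split is a bisector-tree split [KM83] at a farthest point [Gon85].
- For ordinal $k$-center, Burkhardt et al. [BCF+24] add a farthest point in every cell, since radii cannot be compared. Their lower bound hides a path in a binary tree. Our hard instances build on that idea, adding the packing analysis, the two joined paths and the Euclidean realization.
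- Lemma B.3 adapts the greedy analysis of [IX23].
- Appendix C follows the separator approach of [KL05, HM06], with region growing as in [Awe85].
- Appendix E analyzes a variant of the sample hierarchy of [HS05] with a counting argument of [Cla99].

## B Proof of Theorem 3.3

### B.1 Selection Error

**Lemma B.1.** *Let $C_0\supseteq\dots\supseteq C_\Lambda$ be cells, each obtained by splitting the previous one, with radii $r_0,\dots,r_\Lambda$. The radii are nonincreasing and $r_\Lambda\le r_0/2$. Consequently, on a cell $C$ of radius $r$, $\mathrm{Refine}(C,j)$ uses at most $2j\Lambda|C|$ comparisons and yields at most $2^{j\Lambda}$ cells, each of radius at most $2^{-j}r$.*

*Proof.* Let $p_i$ be the center of $C_i$ and $f_i$ the farthest point used to split it. Each $z\in C_{i+1}$ satisfies $\rho(z,p_{i+1})=\min\{\rho(z,p_i),\rho(z,f_i)\}$. So the radii are nonincreasing, and by induction

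$$\rho(z,p_i)=\rho(z,\{p_0,f_0,\dots,f_{i-1}\})\qquad\text{for all }z\in C_i .$$

Taking $z=f_i$ shows that $f_i$ is at distance at least $r_i$ from each of $p_0,f_0,\dots,f_{i-1}$. If $r_\Lambda>r_0/2$, then $p_0,f_0,\dots,f_{\Lambda-1}$ are $\Lambda+1$ points of $B(p_0,r_0)$ with pairwise distances above $r_0/2$. This contradicts Assumption 1. ∎

Set $j=\lceil\log_2(4/\theta)\rceil$ and $m=\Lambda\ell\,2^{j\Lambda}=\theta^{-O(\Lambda)}\ell$.

**Lemma B.2.** *Let $x\in D$ and $V\subseteq D\setminus\{x\}$. Then $\mathrm{Select}(x,V)$ uses at most $2\Lambda(\ell+j)(|V|+1)$ comparisons. It returns $S\subseteq V$ with $|S|\le m$ and $\rho(v,S)\le\frac\theta2\rho(x,v)$ for all $v\in V$.*

*Proof.* In each iteration, the radius of the cell centered at $x$ is a distance from $x$ to another data point. By Lemma B.1, it moves to a lower scale, or becomes zero, within $\Lambda$ iterations. So there are at most $\Lambda\ell$ iterations. The cells $C'$ partition $V$, which gives the bounds on size and cost.

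Suppose $v$ lies in the cell $C'$, split off with center $p'$, and let $r=\rho(x,p')$. Every $z\in C'$ satisfies $\rho(z,p')<\rho(z,x)\le r$, so $C'$ has radius at most $r$. Also $r\le\rho(x,v)+\rho(v,p')\le2\rho(x,v)$. By Lemma B.1,

$$\rho(v,S)\le2^{-j}r\le\tfrac\theta2\rho(x,v).\qquad∎$$

### B.2 Contraction via Variations

**Lemma B.3.** *Let $N$ be $\theta$-reachable on $A\subseteq D$, with $\theta\le1/8$. Let $y_0,y_1,\dots$ be the points visited by greedy steps toward $q\in\Omega$. Then $\rho(q,y_\ell)\le2\rho(q,A)$ and $\rho(q,y_{\ell+1})\le(1+3\theta)\rho(q,A)$.*

*Proof.* Let $z\in A$ be nearest to $q$. Put $d^\star=\rho(q,z)$, $d_t=\rho(q,y_t)$ and $e_t=\rho(y_t,z)$. The sequence $d_t$ is nonincreasing, and reachability gives

$$d_{t+1}\le d^\star+\theta e_t.\tag{2}$$

Suppose $d_\ell>2d^\star$. Then $d_t/2<e_t<3d_t/2$ for all $t\le\ell$, so these $e_t$ are positive. For $t<\ell$, (2) gives $d_{t+1}/2<\theta e_t$, and hence $e_{t+1}<3\theta e_t<e_t/2$. Thus $e_0,\dots,e_\ell$ are distances from $z$ in $\ell+1$ different scales, contradicting Assumption 2.

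So $d_\ell\le2d^\star$ and $e_\ell\le3d^\star$. Applying (2) once more gives the second claim. ∎

### B.3 Putting it Together

**Reachability.** We use induction on $|D|$. Assume $N_A$ and $N_B$ are $\theta$-reachable, and fix $x\in A$ and $z\in D\setminus\{x\}$. Applying reachability twice gives the following.

- If $z\in A$, some $v\in N_A^2[x]$ has $\rho(v,z)\le\theta^2\rho(x,z)$.
- If $z\in B$, some $v\in N_B^2[y]$ has $\rho(v,z)\le\theta^2\rho(y,z)$. By Lemma B.3, $\rho(x,y)\le2\rho(x,z)$, so $\rho(y,z)\le3\rho(x,z)$.

In both cases $\rho(v,z)\le3\theta^2\rho(x,z)$. In particular $v\ne x$, so $v\in V$. By Lemma B.2,

$$\rho(z,N(x))\le\rho(z,v)+\tfrac\theta2\rho(x,v)\le\Big(3\theta^2+\tfrac\theta2(1+3\theta^2)\Big)\rho(x,z)\le\theta\rho(x,z).$$

The last step uses $\frac38+\frac12+\frac3{128}<1$.

**Cost.** All lists have size at most $m$, so $|V|\le2(m+1)^2$. At each of the $\lceil\log_2n\rceil$ levels, a point uses at most $\ell m+O(\Lambda(\ell+j)m^2)=\theta^{-O(\Lambda)}\ell^3$ comparisons. Part (a) follows from Lemma B.3.

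**Exact neighbors.** Take $\theta=1/8$ and let $\mathrm{In}(u)=\{z:u\in N(z)\}$. Fix $x$, and let $z_0=x,z_1,z_2,\dots$ list $D$ by distance from $x$.

For $i\ge1$, reachability gives some $u\in N(z_i)$ with $\rho(u,x)<\rho(z_i,x)$. Thus $u\in\{z_0,\dots,z_{i-1}\}$. It follows that $z_i$ is the point nearest to $x$ in

$$\big(\mathrm{In}(z_0)\cup\dots\cup\mathrm{In}(z_{i-1})\big)\setminus\{z_0,\dots,z_{i-1}\}.$$

With a heap, we find $z_1,\dots,z_K$ using $O(\log n)\sum_{i<K}|\mathrm{In}(z_i)|$ comparisons.

Now fix $u$. We count the points $x\ne u$ that have $u$ among their $K-1$ nearest neighbors. Consider those with $\rho(x,u)\in(2^{i-1},2^i]$. By (1), they are covered by $\Lambda^2$ balls of radius $2^{i-2}$. Two of them in the same ball are strictly closer to each other than to $u$, so each ball holds at most $K-1$ of them.

Summing over scales and including $x=u$, the list $\mathrm{In}(u)$ is read at most $K\Lambda^2\ell$ times. Since $\sum_u|\mathrm{In}(u)|\le nm$, this stage uses $O(K\Lambda^2\ell\,m\,n\log n)$ comparisons. This proves (b). ∎

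## C Proof of Theorem 3.4

For nonempty $A\subseteq D$, choose any center and run $\mathrm{Refine}(A,j+1)$. Write $\mathrm{Part}_j(A)$ for the resulting cells and $\mathrm{Net}_j(A)$ for their centers. By Lemma B.1, there are at most $2^{(j+1)\Lambda}$ cells, each of diameter at most $2^{-j}\operatorname{diam}A$.

### C.1 Testing Distance Against Diameter

Say that $q$ is *far from* $A$ if $\rho(u,v)<\rho(u,q)$ for all $u,v\in\mathrm{Net}_3(A)$. Given the net, this test takes $2^{O(\Lambda)}$ comparisons.

**Lemma C.1.** *If $q$ is not far from $A$, then $\rho(q,A)\le\operatorname{diam}A$. If $q$ is far from $A$, then $\rho(q,A)>\frac14\operatorname{diam}A$.*

*Proof.* The first claim is immediate. For the second, let $\delta=\operatorname{diam}A$. Every point of $A$ is within $\delta/8$ of the net, so the net has diameter at least $3\delta/4$. Each net point $u$ therefore has a net point $v$ with $\rho(u,v)\ge3\delta/8$. Hence $\rho(q,u)>3\delta/8$ for every net point $u$, and $\rho(q,A)>\delta/4$. ∎

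Set
$$F=2\Lambda^4,\qquad J=\lceil\eta^{-1}\log_2F\rceil,\qquad \tau=\frac1{2(J+1)}.$$

Fix $\varnothing\ne I\subseteq Y\subseteq D$. The *coarse cells* of $I$ are the cells of $\mathrm{Part}_s(I)$, where $s=\lceil\log_2(1/\tau)\rceil$. The *fine cells* are the cells of $\mathrm{Part}_3(\hat A)$, over all coarse cells $\hat A$. Define

$$I^+=\{z\in Y:\ z\text{ is not far from some coarse cell}\},\qquad R_I=\bigcup_{A\text{ fine}}\mathrm{Net}_{\lceil\log_2(4/\varepsilon)\rceil}(A).$$

By Lemma C.1, $I\subseteq I^+$, and every point of $I^+$ is within $\tau\operatorname{diam}I$ of $I$.

**Lemma C.2.** *If $q$ is far from every fine cell, then $\rho(q,R_I)\le(1+\varepsilon)\rho(q,I)$. Otherwise, $\rho(q,I^+)=\rho(q,Y)$.*

*Proof.* In the first case, each fine cell $A$ satisfies
$$\rho(q,R_I)\le\rho(q,A)+\tfrac\varepsilon4\operatorname{diam}A\le(1+\varepsilon)\rho(q,A).$$

In the second case, suppose $q$ is not far from the fine cell $A\subseteq\hat A$. Let $z\in Y$ be nearest to $q$. Then

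$$\rho(z,\hat A)\le\rho(z,q)+\rho(q,A)\le2\rho(q,A)\le2\operatorname{diam}A\le\tfrac14\operatorname{diam}\hat A .$$

By Lemma C.1, $z$ is not far from $\hat A$, so $z\in I^+$. ∎

### C.2 Finding a Separator

**Lemma C.3.** *If $|Y|\ge2$, then $(\Lambda/\eta)^{O(\Lambda)}|Y|$ expected comparisons suffice to find $I\subseteq Y$ with*
$$|I|\ge|Y|/F,\qquad|I^+|\le2^\eta|I|,\qquad|I^+|\le|Y|/2 .$$

*Proof.* For $y\in Y$, let $B_y$ be the $\lceil|Y|/F\rceil$ points of $Y$ nearest to $y$, including $y$. Let $r_y$ be their largest distance from $y$.

Choose $y$ uniformly, and set $I_0=B_y$ and $I_{i+1}=I_i^+$. Take $I=I_i$ for the first $i$ with $|I_{i+1}|\le2^\eta|I_i|$. Since $|Y|\ge|I_i|\ge2^{\eta i}|Y|/F$, we have $i\le J$. The first two properties hold by construction. If the third fails, we try again.

Each step multiplies the largest distance from $y$ by at most $1+2\tau$. As $(1+2\tau)^{J+1}<4$, we get $I^+\subseteq B(y,4r_y)$.

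Let $y^\star$ minimize $r_y$, with value $r^\star$. With probability at least $1/F$ we have $y\in B_{y^\star}$. In that case $r_y\le2r^\star$, so $I^+\subseteq B(y,8r^\star)$. If $r^\star=0$, this ball holds one point. Otherwise, (1) covers $B(y,8r^\star)\cap Y$ by $\Lambda^4$ balls of radius $r^\star/2$ centered in $Y$. By minimality of $r^\star$, each holds fewer than $|Y|/F$ points. In both cases $|I^+|\le|Y|/2$.

The expected number of attempts is therefore at most $F$. Each attempt has at most $J+1$ steps, and each step costs $\tau^{-O(\Lambda)}|Y|$ comparisons. ∎

### C.3 Putting it Together

Build a binary tree with root $D$. A node $Y$ with $|Y|\ge2$ finds $I$ by Lemma C.3, and has children $I^+$ and $Y\setminus I$.

At such a node, a query tests all fine cells. If it is far from all of them, it examines the points of $R_I$ and moves to $Y\setminus I$. Otherwise it moves to $I^+$. At a leaf it examines the single point. It returns the nearest point examined. By Lemma C.2 and induction from the leaves, the search from any node $Y$ examines a point within $(1+\varepsilon)\rho(q,Y)$ of $q$.

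Each child has size at most $(1-1/F)|Y|$, so the depth is $O(F\log n)$. A query spends $(\tau\varepsilon)^{-O(\Lambda)}$ comparisons per node, which gives the query bound. For the construction, Lemma C.3 gives

$$|I^+|^{1+\eta}+|Y\setminus I|^{1+\eta}\le2^\eta|I|\,(|Y|/2)^\eta+(|Y|-|I|)\,|Y|^\eta=|Y|^{1+\eta}.$$

So the nodes at any one depth have total size at most $n^{1+\eta}$. A node $Y$ costs $(\Lambda/(\varepsilon\eta))^{O(\Lambda)}|Y|$ expected comparisons, and summing over depths completes the proof. ∎

## D Proof of Theorem 4.1

### D.1 The Instances

Consider a complete binary tree with weights $w$ that vanish at the leaves and strictly increase toward the root. Give each non-root node $\nu$ a unit vector $e_\nu$. Place the leaf $u$ at

$$x_u=\sum_{\nu}\sqrt{\tfrac12\big(w(\mathrm{parent}(\nu))-w(\nu)\big)}\;e_\nu ,$$

where $\nu$ ranges over $u$ and its non-root ancestors. If the vectors are orthonormal, the sums telescope:

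$$\|x_u\|^2=\tfrac12w(\mathrm{root}),\qquad\|x_u-x_v\|^2=w(\mathrm{lca}(u,v)).\tag{3}$$

For (a) and (b), take $N$ leaves and set $\gamma=1/(2C+2)\le1/4$. Call the subtrees of height $h$ *blocks*. To *plant* a block, choose a leaf $a$ in its left half and a leaf $b$ in its right half. Then *mark* the internal nodes of the block that are ancestors of $a$ or $b$. Any set of blocks may be planted. An internal node of height $i$ receives weight

$$w=\begin{cases}4^h\Big(1-\gamma^2\,\dfrac{h-i}{h-1}\Big)&\text{if it is marked,}\\[1ex]4^i&\text{otherwise.}\end{cases}$$

These weights strictly increase toward the root, and every block root has weight $4^h$. Take the vectors orthonormal, except that $e_a=e_b$ for each planted pair.

The only leaf vectors in $x_u-x_v$ are $e_u$ and $e_v$. So (3) still holds for every pair that is not planted. For a planted pair, both parents have weight $4^h(1-\gamma^2)$, so the two leaf terms cancel and

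$$\|x_a-x_b\|^2=4^h-4^h(1-\gamma^2)=\gamma^24^h .$$

Every other point is at distance at least $2^h\sqrt{1-\gamma^2}>C\gamma2^h$ from both $a$ and $b$. Thus each of $a,b$ is the only $C$-approximate nearest neighbor of the other.

**Lemma D.1.** *These sets have $\Lambda\le2h$ and $\ell\le\log_2N+1$.*

*Proof.* A point has at most $\log_2N+1$ distinct positive distances, which bounds $\ell$.

Fix a ball $B(x_u,r)$. Let $\nu$ be the highest node on the path from $u$ to the root with $w(\nu)\le r^2$. The ball consists of the leaves under $\nu$, and possibly the planted partner of $u$. We bound the size of a subset with pairwise distances above $r/2$.

- If $\nu=u$, the ball has at most two points.
- Suppose $\nu$ is internal and unmarked. If $u$ has a partner, then $\nu$ lies above the block of $u$, so the partner is under $\nu$. Both children of $\nu$ have weight at most $w(\nu)/4$, so their subtrees have diameter at most $r/2$. The subset has at most two points.
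- Suppose $\nu$ is marked. Then $r\ge2^{h-1}$, and the ball lies in one planted block. This block is the union of $\{a,b\}$ and $2(h-1)$ unmarked subtrees of height at most $h-2$. Each of these sets has diameter at most $2^{h-2}\le r/2$. The subset has at most $2h-1$ points. ∎

Say that the comparison $(u;v,v')$ *touches* the pairs $\{u,v\}$ and $\{u,v'\}$. If it touches no planted pair, then by (3) its answer depends only on the heights of $\mathrm{lca}(u,v)$ and $\mathrm{lca}(u,v')$. The answer is then the same as when nothing is planted.

### D.2 Putting it Together

In each part we choose a random instance and fix the coins of the algorithm. Let $Q$ bound its number of comparisons, excluding preprocessing in (b) and (c). The algorithm may know the tree and the name of every leaf.

**Part (a).** Plant a single pair, chosen uniformly from the $(N/2^h)\,4^{h-1}=2^{h-2}N$ possibilities. On the unplanted instance, the algorithm touches at most $2Q$ pairs. Its outputs for the leaves in left halves of blocks name at most $N/2$ more. If the planted pair is none of these, the execution is unchanged and the output for $a$ is wrong. The success probability is therefore at most
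$$\frac{2Q+N/2}{2^{h-2}N}\le\frac{8Q}{2^hN}+\frac14,$$
so $Q=\Omega(2^hN)$.

**Part (b).** Plant every block independently and uniformly, and choose $q$ uniformly. Condition on $q$, on the pairs in the other blocks, and on $q$ belonging to a planted pair. The partner of $q$ is then uniform among $2^{h-1}$ leaves, and no comparison inside $D$ depends on it.

Run the query with the block of $q$ unplanted. This run touches at most $2Q$ pairs containing $q$ and outputs one leaf. As in (a), the conditional success probability is at most $(2Q+1)/2^{h-1}$. This is at most $1/2$ when $Q\le2^h/16$ and $h\ge3$. Finally, $q$ belongs to a planted pair with probability $2^{1-h}$. Averaging gives both claims.

**Part (c).** Take a tree of depth $hj$ with orthonormal vectors, and a uniformly random leaf $a$. An internal node of depth $i$ has weight $4^{-i/h}$ if it is an ancestor of $a$, and weight $4^{-i-j-1}$ otherwise. Each point has at most $hj$ distinct positive distances, so $\ell\le\log_2n$.

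By (3), a ball of radius $r$ about a data point consists of the leaves under some node $\nu$ with $w(\nu)\le r^2$. If $\nu$ is not an internal ancestor of $a$, the ball is a union of at most two sets of diameter at most $r/2$. Otherwise $r\ge2^{-j}$. Follow the path from $\nu$ toward $a$ for $h$ steps, or until it ends. The subtree reached and the at most $h$ subtrees passed on the way all have diameter at most $r/2$. Hence $\Lambda\le h+1$.

Let the query be $q=e_a$. Then $\|q-x_u\|^2=3/2$ for $u\ne a$, whereas $\|q-x_a\|^2\le3/2-\sqrt2\cdot2^{-j}$. The ratio of these squared distances exceeds $1+0.9\cdot2^{-j}>(1+\varepsilon)^2$, so $a$ is the only valid answer.

All distances inside $D$ are at most $1$. Thus a comparison that does not touch $\{q,a\}$ has an answer that is independent of $a$. Running the algorithm with these answers shows that it succeeds with probability at most $(2Q+1)/n$. ∎

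## E Proof of Theorem 5.1

Order $D$ uniformly at random, and let $S_t$ be its first $\min\{2^t,n\}$ points. For every point $x$, set $P_0(x)=S_0$. For $0\le t<T$ and $p\in S_t$, define

$$V_t(p)=\text{the }M\text{ points nearest to }p\text{ in }\{y\in S_{t+1}:p\in P_t(y)\},$$
$$P_{t+1}(x)=\text{the }M\text{ points nearest to }x\text{ in }\textstyle\bigcup_{p\in P_t(x)}V_t(p).$$

If a set has fewer than $M$ points, all are kept. Preprocessing computes these sets level by level for $x\in D$. A query computes $P_T(q)$ and returns its member nearest to $q$, or any point if it is empty. Linear-time selection gives the stated costs.

Let $w_t\in S_t$ be nearest to $q$, and put $d_t=\rho(q,w_t)$ and $Z_t=|B(q,3d_t)\cap S_{t+1}|$.

### E.1 Retaining the Nearest Candidate

**Lemma E.1.** *Suppose $Z_t\le M$ for all $t<T$. Then for all $t\le T$, we have $w_t\in P_t(u)$ for every $u\in X$ with $\rho(u,q)\le d_t$.*

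*Proof.* The case $t=0$ is immediate. Assume the claim for $t$. Since $d_{t+1}\le d_t$, we have $w_t\in P_t(w_{t+1})$.

Let $p$ be any point within $d_t$ of $q$. Every $y\in S_{t+1}$ with $\rho(p,y)\le\rho(p,w_{t+1})$ lies in $B(q,3d_t)$. So $w_{t+1}$ is among the $M$ points nearest to $p$ in any subset of $S_{t+1}$ that contains it.

Taking $p=w_t$ gives $w_{t+1}\in V_t(w_t)$. Now let $\rho(u,q)\le d_{t+1}$. Then $w_t\in P_t(u)$, so $w_{t+1}$ is a candidate for $u$. Taking $p=u$ gives $w_{t+1}\in P_{t+1}(u)$. ∎

### E.2 Putting it Together

Fix $y\in X$ and $Y\subseteq X\setminus\{y\}$. We claim that at most $\Lambda^3\ell$ points $x\in Y$ satisfy $\rho(x,y)\le3\rho(x,Y\setminus\{x\})$, where the distance to the empty set is infinite.

Those with $\rho(x,y)\in(2^{i-1},2^i]$ have pairwise distances above $2^i/6$. By (1), they are covered by $\Lambda^2$ balls of radius $2^i/4$. By Assumption 1, each ball holds at most $\Lambda$ of them. Summing over scales proves the claim.

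Now let $t<T$, let $y$ be the point in a fixed position of $S_{t+1}$, and put $Y=(S_t\setminus\{y\})\cup\{q\}$. Then $|Y|\ge2^t$. Conditionally on $y$ and $Y$, the query is uniform in $Y$. Since $d_t\le\rho(q,Y\setminus\{q\})$, the claim gives

$$\Pr[\rho(q,y)\le3d_t]\le\Lambda^3\ell/2^t .$$

Summing over the at most $2^{t+1}$ positions gives $\mathbb E Z_t\le2\Lambda^3\ell$. By Markov's inequality and a union bound, all $Z_t$ are at most $M$ with probability at least $1-2\Lambda^3\ell T/M\ge1-\beta$. On this event, Lemma E.1 with $u=q$ shows that $P_T(q)$ contains the nearest neighbor $w_T$. ∎
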